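# Towards Understanding the Sample Complexity of Transformers in Learning Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Cao studied how a one-layer transformer, trained on the population loss, learns to predict a random walk on a circle by attending to the last observed state. We determine how much of this behavior survives on a finite training set. Consider the symmetric walk on an odd number $K$ of nodes, with $n$ training sequences and context length $N\to\infty$. Gradient descent needs $n=\Theta((N/K)\log(1/\delta))$ sequences to select the parent token with probability $1-\delta$, and the constant tends to $3/2$ for large $K$ and small $\delta$. A counting estimator for the same architecture needs only logarithmically many sequences in $N$. We also find the learning curve: the test accuracy is of order $\min\{1,\,1/K+nK/N\}$, and it stays at this order for any subexponential number of iterations. These results follow from a limit law, which shows that attention settles on a single token whose position is the maximizer of an explicit Gaussian process. Finally, gradient flow obeys the same law when $n=o(N)$, so the lower bound is not caused by a large learning rate.

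## 1 Introduction

Transformers (Vaswani et al., 2017) can represent a rule that reads one position of a long sequence, and their statistical capacity grows only logarithmically with the sequence length (Edelman et al., 2022). Whether gradient descent finds the relevant position from so few examples is a separate question. Many analyses of token selection avoid it by working with the population loss (Nichani et al., 2024; Wang et al., 2024; Zhang et al., 2026).

Shi and Cao (2025) gave such an analysis for random walks on circles. In their account, the first gradient step stores the correlation between the label and the *average* input token in the value matrix. The second step uses that matrix to direct attention to the parent token. They also showed that training fails on deterministic walks, for context lengths at which the average carries no information.

For a random walk, the average is informative, but only weakly: all but a few of its $N-1$ terms are nearly independent of the label. In this paper, we ask how many sequences are needed to extract this information, and what the transformer learns from fewer. Our contributions are as follows.

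- **Matching bounds.** For the symmetric walk, selecting the parent requires $\Theta((N/K)\log(1/\delta))$ sequences, with asymptotic constant $3/2$. The dependence on $N$ is exponentially worse than the task requires. At long context lengths, larger circles need *fewer* sequences.
- **A learning curve.** Below the threshold, the transformer attends to an older state of the walk. Its accuracy is of order $1/K+nK/N$.
- **A limit law.** For every transition probability $p\in(0,1)$, we identify the limiting distribution of the selected position.
- **A lower bound for gradient flow.** With $n=o(N)$ sequences, infinitesimal steps give the same limit law. On the symmetric walk, the accuracy is then within a constant factor of random guessing.

## 2 Problem Setup

We use the data, model, loss and initialization of Shi and Cao (2025), and replace their population loss by its empirical version.

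**Random walks on circles.** Fix an odd $K\ge5$ and $p\in(0,1)$. Let $s_1$ be uniform on $\mathbb Z_K$. The increments $s_{i+1}-s_i$ are independent, equal to $+1$ with probability $p$ and $-1$ otherwise. The input is $X=[x_1,\dots,x_N]$, where $x_i=e_{s_i}$ for $i<N$ and $x_N=0$. The label is $y=s_N$.

We call $x_{N-k}$ the token at *lag* $k$, so the parent has lag 1. Let $\Pi$ be the transition matrix and $\mu_k$ the law of $y-s_{N-k}$.

**Model.** The positional embeddings $\mathbf p_i=(\sin\frac{li\pi}{M+1})_{l=1}^M$ are orthogonal, with squared norm $\rho=(M+1)/2$. Let $\tilde X$ have columns $\tilde x_i=(x_i,\mathbf p_i)$. The transformer is
$$f(X)=VX\,\mathrm{softmax}(\tilde X^\top W\tilde x_N).$$
Its prediction $\mathrm{Pred}(f(X))$ is the index of a largest coordinate, with ties broken arbitrarily. We write $\mathcal S_k$ for the attention weight at lag $k$.

**Training.** Let $\hat{\mathbb E}$ be the average over $n$ independent sequences. Starting from $V=0$ and $W=0$, we run gradient descent with learning rate $\eta$ on
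$$\hat L(V,W)=-\hat{\mathbb E}\log(f_y(X)+\epsilon).$$

**Assumption 2.1.** The numbers $K,p$ and $\eta,\epsilon>0$ are fixed, and $N\to\infty$. We have $M=\Omega(N^{3/2})$, $\log M=o(N)$ and $n/\log N\to\infty$. The model is observed during a window $[T_0,T^*]$, where $T_0\to\infty$ arbitrarily slowly and $\log T^*=o(N)$.

**Definition 2.2.** Training *settles on lag $k$* if, at every time in $[T_0,T^*]$ and for every input,
$$\mathcal S_k\ge1-N^{-1/2}\quad\text{and}\quad \mathrm{Pred}(f(X))-s_{N-k}\text{ is a mode of }\mu_k.$$

Settling on lag 1 gives the optimal test accuracy $\max\{p,1-p\}$.

## 3 Main Results

Our first theorem concerns the symmetric walk. Probabilities are over the training set.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $p=1/2$ and $0<\delta\le1/4$. There are absolute constants $c,C>0$, and a constant $C_\delta$ depending only on $\delta$, such that the following hold for all large $N$.*

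1. *If $n\ge C\frac NK\log\frac1\delta$, training settles on the parent with probability at least $1-\delta$. If $n\le c\frac NK\log\frac1\delta$, it settles on another token with probability greater than $\delta$.*
2. *For any $\xi>0$, one can take $c=\frac32-\xi$ and $C=\frac32+\xi$, provided that $K$ and $1/\delta$ are large enough in terms of $\xi$.*
3. *With probability at least $1-\delta$, the test accuracy throughout $[T_0,T^*]$ lies between $\psi/C_\delta$ and $C_\delta\psi$, where*
$$\psi=\min\Big\{1,\ \frac1K+\frac{nK}N\Big\}.$$

The first two statements concern token selection. A wrong token need not reduce accuracy, since lag 2 also attains accuracy $1/2$. The third statement shows that accuracy nevertheless has the same threshold. It is of the order of a random guess up to $n\asymp N/K^2$, and then grows linearly until $n\asymp N/K$.

Theorem 3.1 follows from a description of the selected lag. Define
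$$P=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad Q_j=(\Pi^\top)^jP,\qquad \Gamma=\sum_{j\ge1}Q_j,\qquad \Sigma=P+\Gamma+\Gamma^\top.$$
Let $\Xi$ be a $K\times K$ matrix of independent standard Gaussians. For $\alpha\in[0,\infty]$, put
$$G_\alpha=\min\{1,\alpha^{1/2}\}\,\Gamma+\min\{1,\alpha^{-1/2}\}\,\Xi\Sigma^{1/2},\qquad \Lambda_\alpha=\arg\max_{j\ge1}\,\langle G_\alpha,Q_j\rangle.$$
Inner products and norms of matrices are Frobenius.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $n/N\to\alpha$, where $\alpha<\infty$ or $p=1/2$. Almost surely, the maximizer $\Lambda_\alpha$ exists and is unique. For every $k\ge1$,*
$$\mathbb P(\text{training settles on lag }k)\longrightarrow\mathbb P(\Lambda_\alpha=k).$$

Thus **the trained model looks equally interpretable whether or not it is correct**. In both cases, attention concentrates on one token, and the value matrix makes the best prediction available from that token.

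The task itself needs far fewer sequences, even for a learner that is not told which position matters.

**Proposition 3.3.** *Let $p=1/2$. There is an estimator of $(V,W)$ that treats the input positions symmetrically and attains optimal accuracy with probability $1-\delta$ from $O(K\log(K/\delta)+\log N)$ sequences.*

The closest finite-sample work is by Vural et al. (2026), who analyze three gradient steps on a factual recall task and obtain sufficient conditions that worsen with the context length. Their lower bound concerns methods that see only noisy attention outputs at initialization, and it does not match their upper bound. Our task is different, and our lower bounds concern gradient training specifically. For gradient descent, they match the upper bounds and hold over every subexponential horizon.

We now explain the proof informally. The first two steps follow the mechanism proposed by Shi and Cao.

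**Step 1.** The first update records how often each node is visited, given the label. The expected counts of nodes near the label differ by $O(1)$. In one sequence, these differences have variance of order $N/K$. The squared signal-to-noise ratio is therefore of order $\beta=nK/N$.

**Step 2.** The second update ranks the lags using these counts. For $k\le K^2$, the normalized score of lag $k$ relative to lag 1 has mean of order $-\sqrt{\beta k}$ and standard deviation of order $k^{1/4}$. When $1/K\le\beta\le1$, the winning lag is of order $\beta^{-2}$. Predicting from it gives accuracy of order $\beta$.

**Step 3.** The softmax is now saturated. Later updates fit the value matrix to the selected token without changing the selection.

## 4 Gradient Flow with Few Samples

In Section 3, a single large update fixes the attention. One might hope that small steps would let the value matrix correct its initial error. The next theorem shows that they do not.

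**Theorem 4.1.** *Train by gradient flow on $\hat L$ from zero initialization. Suppose that Assumption 2.1 holds, $M\ge N^2$ and $\log^4N\le n=o(N)$. Then, for every $k\ge1$,*
$$\mathbb P(\text{training settles on lag }k)\longrightarrow\mathbb P(\Lambda_0=k).$$
*In particular, if $p=1/2$ and $N$ is large, then with probability at least $1-\delta$ the test accuracy is at most $C_\delta/K$ throughout $[T_0,T^*]$.*

Although the limit law is the same, the mechanism is different.

**Step 1.** The many distant tokens fit the sampling noise and amplify it exponentially. Their combined effect is nearly isotropic, so it preserves the direction of the initial error.

**Step 2.** Once a lag takes the lead, it gains attention from all the distant tokens. Its logit can grow to order $N$ while every other input logit changes by only a constant. The parent therefore cannot catch up within the window.

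## 5 Conclusion

Extending the population guarantee for symmetric walks to finite data costs a number of sequences linear in the context length. With fewer sequences, gradient descent learns a predictor based on an older token, and we have determined the distribution of that token and the order of the resulting accuracy.

Our results let $N\to\infty$ for each fixed odd $K$. Even circles, joint growth of $K$ and $N$, and learning rates between a constant and the flow limit remain open. For gradient flow, we have proved only a lower bound, and only for $M\ge N^2$.

## A Additional Related Work

**Markov data.** Makkuva et al. (2025) study the loss landscape of one-layer transformers on binary Markov chains. Snell et al. (2021) earlier observed that co-occurrence statistics learned under uniform attention determine where attention moves. Our proofs do not rely on the convergence theorem of Shi and Cao (2025). On the parent token, Lemma C.3 gives the entrywise square root of $\Pi^\top$ as the limiting direction of $V$. This agrees with the direction they state when $p=1/2$, and differs from it otherwise.

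**Finite samples.** Edelman et al. (2022) and Yang et al. (2026) study the statistical complexity of transformer classes. Oymak et al. (2023) and Barnfield et al. (2025) analyze a few gradient steps on sparse-token classification. Arnaboldi et al. (2025) study online SGD on sequence single-index models.

**Softmax saturation.** Slow recovery from a wrong choice is known for softmax policy gradient (Mei et al., 2020; Li et al., 2021). Varre et al. (2026) show that gradient flow drives softmax outputs toward low entropy. Lemmas C.2 and E.3 use the same saturation effect.

## B Gradient Calculation

Write $u_j=x_{N-j}$ and $z=\sum_j\mathcal S_ju_j$. For a matrix $A$, write $A[j]=e_y^\top Au_j$. The logit at lag $j$ is $a_j+b^\top u_j$, where $b=W_{12}\mathbf p_N$ and $a_j=\mathbf p_{N-j}^\top W_{22}\mathbf p_N$. Here $W_{12}$ and $W_{22}$ are the token–position and position–position blocks of $W$.

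**Lemma B.1.** *Under gradient flow,*
$$\dot V=\hat{\mathbb E}\frac{e_yz^\top}{f_y+\epsilon},\qquad 
\dot a_j=\rho^2\,\hat{\mathbb E}\frac{\mathcal S_j(V[j]-f_y)}{f_y+\epsilon},\qquad 
\dot b=\rho\,\hat{\mathbb E}\sum_j\frac{\mathcal S_j(V[j]-f_y)}{f_y+\epsilon}u_j.$$
*The increments of gradient descent are $\eta$ times these expressions.*

**Proof.** We have $f_y=\sum_j\mathcal S_jV[j]$. Hence $\nabla_Vf_y=e_yz^\top$ and $\nabla_Wf_y=\sum_j\mathcal S_j(V[j]-f_y)\tilde x_{N-j}\tilde x_N^\top$. Now use the orthogonality of the positional embeddings. ∎

In particular, $V$ stays entrywise nonnegative, so training is defined at all times. Also $a_0\le0$, because $V[0]=0$. Put $V^\circ=VP$ and $\bar v=V\mathbf 1/K$. For $j\ge1$,
$$V[j]-f_y=V^\circ[j]+\mathcal S_0\bar v_y-(V^\circ z)_y.\tag{B.1}$$

Let $F_j=\mathbb E\,e_yu_j^\top=(\Pi^\top)^j/K$, and define
$$\hat F_j=\hat{\mathbb E}\,e_yu_j^\top,\qquad \hat Q_j=K\hat F_jP,\qquad \zeta=\max\{1,\sqrt{N/n}\},\qquad G=\frac1\zeta\sum_{j=1}^{N-1}\hat Q_j.$$
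We call $A$ *centered* if $A=AP$. For centered $A$, we have $K\hat{\mathbb E}A[j]=\langle A,\hat Q_j\rangle$.

The circulant matrix $\Pi$ has nontrivial eigenvalues
$$\lambda_l=\cos\tfrac{2\pi l}K+\mathrm i(2p-1)\sin\tfrac{2\pi l}K,\qquad 1\le l<K.$$
Since $K$ is odd, these are nonzero and $\kappa=\max_l|\lambda_l|<1$. Thus $\|Q_j\|=O(\kappa^j)$.

A centered matrix $\bar G$ *favors lag $k$* if its scores $Y_j=\langle\bar G,Q_j\rangle$ satisfy $Y_k>0$ and $Y_k>Y_j$ for all $j\ne k$. Since $Y_j\to0$, this is an open condition, and it implies $\sup_{j\ne k}Y_j<Y_k$.

Outside Appendix D, constants may depend on the fixed parameters and on $\bar G$.

## C Proof of Theorem 3.2

In the next three lemmas, we fix a deterministic sequence of training sets that satisfy the bound in Lemma F.1(i). We assume that $G\to\bar G$, where $\bar G$ favors lag $k$. Put $\gamma=\max_X(1-\mathcal S_k)$.

**Lemma C.1.** *After two gradient steps, the logit at lag $k$ exceeds every other logit by $\Omega(N)$, on every input.*

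**Proof.** After one step, $W=0$ and
$$V^\circ=\frac{\eta\zeta}{\epsilon KN}G,\qquad \bar v_y=\frac{\eta}{\epsilon K^2}+o(1).$$
Hence $f_y+\epsilon=d+o(1)$ uniformly, where $d=\epsilon+\eta/(\epsilon K^2)$. After the second step, uniformly over $j\ge1$,
$$a_k-a_j=\frac{\eta\rho^2}N\hat{\mathbb E}\frac{V^\circ[k]-V^\circ[j]}{f_y+\epsilon}
=\frac{\eta^2\rho^2\zeta}{\epsilon dK^2N^2}\big(Y_k-Y_j+o(1)\big).$$
Similarly, $a_k-a_0=\Omega(\rho^2/N)$. By (B.1), $\|b\|=O(\rho\zeta/N)$, which is $o(\rho^2\zeta/N^2)$. Finally, $\rho^2\zeta/N^2=\Omega(N)$. ∎

The next two lemmas apply to both gradient descent and gradient flow. For the flow, set $\eta=1$.

**Lemma C.2.** *Suppose that at some time lag $k$ has a logit gap of at least $cN$ on every input. For large $N$, the gap then remains at least $cN/2$ until $T^*$.*

**Proof.** The entries of $V$ are at most $\eta t/\epsilon$, so $\sum_j\mathcal S_j|V[j]-f_y|\le2\gamma\eta t/\epsilon$. While the gap is at least $cN/2$, we have $\gamma\le Ne^{-cN/2}$. By Lemma B.1, the total movement of any logit is then $O(\rho^2(T^*)^2Ne^{-cN/2})=o(1)$. ∎

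**Lemma C.3.** *Suppose that $\gamma=o(1)$ uniformly on $[t_1,t_2]$, where $t_1=O(1)$. Put $w=V+\epsilon\mathbf 1\mathbf 1^\top$. Under gradient flow, entrywise and uniformly on this interval,*
$$w^2=\epsilon^2+2\eta t\,(F_k+o(1))+O(t_1).$$
*Under gradient descent, the same holds with an additional error $O(\log(2+t))$.*

**Proof.** We have $\langle V,-\nabla_V\hat L\rangle\le1$ and $\|\nabla_V\hat L\|\le1/\epsilon$. Therefore $\|w\|\le C\sqrt{1+t}$.

After $t_1$, each entry in the support of $F_k$ increases at rate at least $c/\sqrt{1+t}$. These entries are consequently at least $c'\sqrt{1+t}$. Every training pair $(y,s_{N-k})$ lies in this support, so
$$f_y+\epsilon=(1+o(1))\,w[k]\ge c''\sqrt{1+t}\tag{C.1}$$
on the training set. Since $z=u_k+o(1)$, the entrywise product of $w$ and $-\nabla_V\hat L$ is $F_k+o(1)$. Integrating proves the claim for the flow. For gradient descent, the squared increments contribute a further $\sum_{i<t}O(1/(1+i))$. ∎

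**Proof of Theorem 3.2.** By Lemmas C.1–C.3, $\gamma$ is exponentially small, and $V/\sqrt{2\eta t}$ converges to the entrywise square root of $F_k$, uniformly on $[T_0,T^*]$. Thus, for large $N$, every largest coordinate of $f(X)$ is a largest coordinate of $F_ku_k$. Training therefore settles on lag $k$.

Let $\mathcal K$ be a compact set of matrices favoring $k$. For large $N$, training settles on $k$ for every training set that satisfies Lemma F.1(i) and has $G\in\mathcal K$. Otherwise a subsequence of exceptions with convergent $G$ would contradict the previous paragraph.

Exhaust the open set of matrices favoring $k$ by the interiors of such compact sets. Lemma F.1(i)–(ii) gives
$$\liminf_N\mathbb P(\text{training settles on }k)\ge\mathbb P(G_\alpha\text{ favors }k).$$
The events on the left are disjoint for different $k$. By Lemma F.2, the probabilities on the right sum to one. Hence each probability converges to its lower bound. ∎

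The same argument gives convergence for every set of lags.

## D Proofs of Theorem 3.1 and Proposition 3.3

Here $p=1/2$, and constants are absolute unless indicated. Put
$$h_k=\min\{\sqrt k,K\},\qquad h_\infty=K,\qquad \mathrm{av}[\varphi]=\frac1K\sum_{l=1}^{K-1}\varphi(\lambda_l).$$
On $\mathbf 1^\perp$, the matrices $\Gamma$ and $\Sigma$ have eigenvalues $\lambda_l/(1-\lambda_l)$ and $(1+\lambda_l)/(1-\lambda_l)$. Let $\beta=\alpha K<\infty$. Subtracting the score of lag 1 and rescaling gives
$$\Lambda_\alpha=\arg\max_{k\ge1}\big(D_k-\sqrt\beta\,m_k\big),$$
where $(D_k)$ is a centered Gaussian process and
$$m_k=\mathrm{av}\Big[\lambda^2\frac{1-\lambda^{k-1}}{1-\lambda}\Big],\qquad 
\mathbb ED_kD_j=\mathrm{av}\Big[\frac{1+\lambda}{1-\lambda}(\lambda-\lambda^k)(\lambda-\lambda^j)\Big].$$
Write $v_k=\mathbb ED_k^2$, and let $\Phi$ be the standard normal distribution function.

**Lemma D.1.** *For $k,j\ge2$, we have $m_k\asymp v_k\asymp h_k$ and $0\le\mathbb ED_kD_j\le2m_k$. For $1\le L\le\infty$ and $x\ge0$,*
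$$\mathbb P\Big(\sup_{k\le L}|D_k|\ge x\Big)\le2e^{-cx^2/h_L}.\tag{D.1}$$

**Proof.** The covariance bound follows from $0\le(1+\lambda)(1-\lambda^{j-1})\le2$. For $1\le l<K/2$, we have $1-\lambda_l\ge8l^2/K^2$. Hence
$$m_k\le\frac2K\sum_{l\ge1}\min\Big\{k,\frac{K^2}{4l^2}\Big\}\le Ch_k.$$

For the lower bound, put $J=\max\{1,\lfloor K/(5\sqrt k)\rfloor\}\asymp K/h_k$. If $J/2\le l\le J$, then $\lambda_l\ge0.3$, $1-\lambda_l\asymp h_k^{-2}$ and $1-\lambda_l^{k-1}\ge c$. These terms give $v_k\ge c(J/K)h_k^2\ge c'h_k$. Together with $v_k\le2m_k$, this proves the first claim.

The numbers $\lambda_l^2$ are a permutation of the numbers $\cos^2(\pi l/K)$. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,
$$\mathbb E(D_{k+1}-D_k)^2=\mathrm{av}[(1-\lambda^2)\lambda^{2k}]
\le\frac2K\sum_{l\ge1}\Big(\frac{\pi l}K\Big)^2e^{-k\pi^2l^2/K^2}\le Ck^{-3/2}e^{-k/K^2}.$$
The standard deviations of the increments before $L$ therefore sum to at most $C\sqrt{h_L}$. Since $D_1=0$, Minkowski's inequality bounds the $L^q$ norm of the supremum by $C\sqrt{qh_L}$ for all $q\ge1$. This gives (D.1). ∎

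**Lemma D.2.** *For $L\ge2$, we have $\mathbb P(\Lambda_\alpha\ge L)\le Ce^{-c\beta h_L}$.*

**Proof.** Split the lags into blocks $[L_i,4L_i)$ with $L_i=4^iL$, and extend the first block with $L_i\ge K^2$ to infinity. A lag in block $i$ can beat lag 1 only if $D_k\ge c\sqrt\beta\,h_{L_i}$. By (D.1), this happens somewhere in the block with probability at most $2e^{-c'\beta h_{L_i}}$.

The numbers $h_{L_i}$ increase, and they double at every step except possibly the last. Summing proves the claim when $\beta h_L\ge1$. Otherwise it holds by increasing $C$. ∎

**Lemma D.3.** *Let $\psi=\min\{1,\beta+1/K\}$. With probability at least $1-\delta/2$, we have $c_\delta/\psi\le h_{\Lambda_\alpha}\le C_\delta/\psi$.*

**Proof.** Take $C_\delta\ge2$. The upper bound is automatic if $C_\delta/\psi\ge K$. Otherwise $\beta\ge\psi/2$. Lemma D.2 with $L=\lceil(C_\delta/\psi)^2\rceil$ then bounds the failure probability by $Ce^{-cC_\delta/2}$, which is at most $\delta/4$ for large $C_\delta$.

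For the lower bound, take $c_\delta<1$. We may assume $\psi<c_\delta$, so that $\psi=\beta+1/K$. Choose $q$ with $\Phi(1)^q<\delta/16$. For an integer $R$ to be chosen, put
$$L=\lfloor(c_\delta/\psi)^2\rfloor,\qquad k_i=LR^i\quad(1\le i\le q).$$
If $k_q\le K^2$, Lemma D.1 bounds the correlations between distinct $D_{k_i}$ by $CR^{-1/4}$. For $R$ large in terms of $\delta$, each of the following events then has probability at least $1-\delta/8$:
$$D_{k_i}\ge\sqrt{v_{k_i}}\ \text{ for some }i,\qquad\qquad \max_{k\le L}|D_k|<\tfrac12\min_i\sqrt{v_{k_i}}.$$
The first bound uses the continuity of a $q$-dimensional Gaussian law in its covariance. The second uses (D.1).

Now $\sqrt{k_q}\le c_\delta R^{q/2}/\psi$. We can therefore choose $c_\delta$ so small that $k_q\le K^2$ and $\sqrt\beta\,m_{k_i}\le\frac12\sqrt{v_{k_i}}$ for all $i$. On the two events, some $k_i$ beats every lag up to $L$. Hence $\Lambda_\alpha>L$. ∎

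The next lemma gives the sharp constant. The parent's strongest competitor is lag 3.

**Lemma D.4.** *For each fixed $k\ge2$, we have $\lim_{K\to\infty}m_k^2/v_k\ge4/3$, with equality at $k=3$.*

**Proof.** As $K\to\infty$, $\mathrm{av}[\lambda^i]\to r_i$, where $r_i=2^{-i}\binom i{i/2}$ for even $i$ and $r_i=0$ for odd $i$. The sequence $A_i=r_i+r_{i+1}$ is nonincreasing. In the limit,
$$m_k=\sum_{i=2}^kr_i,\qquad v_k=\sum_{i=2}^k(A_i-A_{i+k-1}).$$
The first values are:

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $m_k$ | $1/2$ | $1/2$ | $7/8$ | $7/8$ |
| $v_k$ | $1/8$ | $3/16$ | $45/128$ | $117/256$ |
| $m_k^2/v_k$ | $2$ | $4/3$ | $98/45$ | $196/117$ |

For $k\ge6$, we have $r_{k+1}\le r_8$ and $(k-1)r_{2k}\ge5r_{12}$. Therefore
$$v_k\le2m_k-r_2+r_{k+1}-(k-1)r_{2k}\le2m_k-\tfrac{1387}{1024}<2m_k-\tfrac43\le\tfrac34m_k^2.\qquad∎$$

**Lemma D.5.** *If training settles on lag $k$, the test accuracy is $\Theta(1/h_k)$.*

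**Proof.** Fourier inversion gives
$$\mu_{2m}(x)=\frac1K\sum_{l=0}^{K-1}\cos^{2m}\Big(\frac{2\pi l}K\Big)\cos\Big(\frac{2\pi lx}K\Big).$$
Thus $0$ is the unique mode of $\mu_{2m}$. Moreover,
$$\mu_{2m}(0)=\frac1K\sum_{|l|<K/2}\cos^{2m}(\pi l/K)\asymp1/h_{2m+1}.$$
The upper estimate uses $\cos x\le e^{-x^2/2}$, and the lower estimate uses the terms with $|l|\le K/(5\sqrt{2m+1})$. This proves the lemma for even $k$.

For odd $k=2m+1$, consider the differences $d_i=\mu_{2m}(2i)-\mu_{2m}(2i+2)$ for $0\le i\le(K-3)/2$. Increasing $m$ by one replaces $d_i$ by $(d_{i-1}+2d_i+d_{i+1})/4$, where $d_{-1}=-d_0$ and $d_{(K-1)/2}=0$. By induction, they are nonnegative. Hence $\mu_{2m}$ takes its second largest value at $\pm2$, and the modes of $\mu_k$ are exactly $\pm1$.

The accuracy is therefore at most $2\mu_k(1)=2\mu_{k+1}(0)$. On inputs with $s_{N-1}=s_{N-k}$, either permitted prediction is correct with probability $1/2$. So the accuracy is at least $\mu_{k-1}(0)/2$. ∎

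**Proof of Theorem 3.1.** Every subsequence has a further subsequence on which $n/N\to\alpha\in[0,\infty]$. By Theorem 3.2, it suffices to prove strict versions of the probability bounds for $\Lambda_\alpha$. If $\alpha=\infty$, then $\Lambda_\alpha=1$, so assume $\alpha<\infty$.

Comparison with lag 3, together with Lemmas D.1 and D.2, gives
$$\Phi(-C\sqrt\beta)\le\mathbb P(\Lambda_\alpha\ne1)\le Ce^{-c\beta}.$$
This proves the first statement.

For the second, fix an absolute $L$ such that Lemma D.2 gives $\mathbb P(\Lambda_\alpha\ge L)\le Ce^{-\beta}$ for all large $K$. Apply Lemma D.4 to lag 3 and to the finitely many lags below $L$. For every $\xi'>0$ and all sufficiently large $K$,
$$\Phi\Big(-\sqrt{(4/3+\xi')\beta}\Big)\le\mathbb P(\Lambda_\alpha\ne1)\le Le^{-(2/3-\xi')\beta}+Ce^{-\beta}.$$
Take $\xi'$ small in terms of $\xi$, and use $\log\Phi(-x)\sim-x^2/2$.

The third statement follows from Lemmas D.3 and D.5. ∎

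**Proof of Proposition 3.3.** Select the lag $j$ with the fewest distinct training pairs $(y,s_{N-j})$. Set $V=\hat F_j$, and give lag $j$ a sufficiently large positional logit.

Lag 1 shows at most $2K$ pairs. At any lag $j\ge2$, every set of $2K$ pairs has probability at most $3/4$. For $j=2$, this holds because $\mu_2$ has masses $1/2,1/4,1/4$. For $j\ge3$, it holds because $\max\mu_j\le\max\mu_3=3/8$.

Hence, for $n\ge16K$, a given lag $j\ge2$ shows at most $2K$ pairs with probability at most $\mathbb P(\mathrm{Bin}(n,1/4)\le2K)\le e^{-n/32}$. Except with probability $Ne^{-n/32}+Ke^{-n/K}$, the estimator selects lag 1 and every column of $\hat F_1$ is nonzero. It then always predicts a neighbor of $s_{N-1}$. ∎

## E Proof of Theorem 4.1

Fix a sequence of training sets as in Appendix C that also satisfies Lemma F.1(iii). Put $\Delta=\sqrt{(\log N)/n}+1/\zeta$. The assumptions give $\zeta\to\infty$ and $\Delta\log\zeta\to0$. Lemma F.1 gives
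$$\|\hat Q_j\|\le C(\kappa^j+\Delta),\qquad \sum_j\|\hat Q_j\|^2\le C\zeta^2,\qquad \sum_j\|\hat Q_j\|^3\le C\Delta\zeta^2.\tag{E.1}$$
The middle sum is the trace of the operator $H$ in that lemma. The last bound follows from the first two.

Rescale time by $t=t_0\sigma$, where $t_0=\epsilon KN/\rho=O(1/N)$. Primes denote derivatives in $\sigma$. Put
$$U=\rho V^\circ,\qquad Z=\sum_{j\ge0}e^{a_j},\qquad \nu=N/Z,\qquad B(\sigma)=\int_0^\sigma\nu U,$$
$$\chi=\rho\mathcal S_0\bar v_y-(Uz)_y,\qquad g(\sigma)=K\int_0^\sigma\nu\,\hat{\mathbb E}\chi.$$
Lemma B.1 gives $0\le\rho\bar v_y\le N\sigma$.

**Lemma E.1.** *Suppose that $\nu=O(1)$, $\int\nu\|U\|=O(1)$ and $\|b\|=O(1/N)$ on an interval $[0,\bar\sigma]\subseteq[0,1]$. On this interval, uniformly over $j\ge1$,*
$$U'=\nu\sum_{j\ge1}e^{a_j}\hat Q_j+O(1),\qquad e^{-a_j}=1-g-\langle B,\hat Q_j\rangle+O(1/N).\tag{E.2}$$

**Proof.** Let $\omega=\epsilon/(f_y+\epsilon)$. Lemma B.1 and (B.1) give
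$$U'=K\hat{\mathbb E}\Big[\sum_j\omega N\mathcal S_je_yu_j^\top\Big]P,\qquad a_j'=K\hat{\mathbb E}\big[\omega N\mathcal S_j(U[j]+\chi)\big].$$
Since $f_y\le t/\epsilon=O(1/N)$, we have $\omega N\mathcal S_j=\nu e^{a_j}(1+O(1/N))$. The first claim follows because $\sum_j\nu e^{a_j}\le N$. For the second, divide the equation for $a_j'$ by $e^{a_j}$ and integrate, using $|\chi|=O(\sigma+\|U\|)$. ∎

Choose $\bar a$ such that $|\log(1-xY_j)|\le\bar a-1$ for all $j\ne k$ and $0\le x\le1/Y_k$. We first show that the initial direction survives its amplification.

**Lemma E.2.** *For each fixed $\theta\in(0,1/2)$, there is a time $\sigma_1=o(1)$ at which*
$$e^{-a_k}=\theta+o(1),\qquad |a_j|\le\bar a\ \ (j\ne0,k),\qquad U=\zeta\Big(\frac{1-\theta}{Y_k}\bar G+o(1)\Big).$$
*The hypotheses of Lemma E.1 hold on $[0,\sigma_1]$, and $\|B(\sigma_1)\|\le\|\bar G\|/Y_k+o(1)$.*

**Proof.** Constants in this proof may depend on $\theta$. Put $\phi(\sigma)=(\cosh\zeta\sigma-1)/\zeta$, so that $\phi''=\zeta+\zeta^2\phi$. Define $\sigma_1$ by $\phi(\sigma_1)=(1-\theta)/Y_k$. Then $\zeta\sigma_1=O(\log\zeta)$.

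Consider the largest initial part of $[0,\sigma_1]$ on which
$$\|U\|\le(\|\bar G\|+1)\phi',\qquad \max_{j\ge1}|a_j|\le\bar a+\log(1/\theta),\qquad \|b\|\le1.\tag{E.3}$$
It has positive length because $U'(0)=\zeta G$. On it, $\nu\asymp1$ and $\|B\|=O(\phi)$. Lemma B.1 gives $\|b'\|\le C(N/\rho)(\|U\|+\sigma)$, so $\|b\|=O(1/N)$. Thus Lemma E.1 applies.

By (E.1),
$$|\hat{\mathbb E}(Uz)_y|\le\frac{C\|U\|}N\Big(1+\sum_j\|\hat Q_j\|\Big)=O(\Delta\phi').$$
Also $\sigma\le\phi'/\zeta$. Hence $g=O(\Delta)$. Expanding the reciprocal in (E.2) gives
$$e^{a_j}=\frac1{1-g}+\frac{\langle B,\hat Q_j\rangle}{(1-g)^2}+O\big(\phi\|\hat Q_j\|^2+1/N\big).$$
Averaging over $j$ shows that $\nu=1+O(\Delta)$, and so $B=\int_0^\sigma U+O(\Delta\phi)$. Substitute the expansion into the equation for $U'$. By (E.1) and Lemma F.1(iii),
$$U'=\zeta G+\zeta^2\int_0^\sigma U+O(\Delta\phi'').$$

The difference $R=\int_0^\sigma U-\phi G$ therefore satisfies $R''=\zeta^2R+O(\Delta\zeta\cosh\zeta\sigma)$, with zero initial data. Variation of constants gives
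$$\|R'(\sigma)\|\le C\Delta\zeta\int_0^\sigma\cosh(\zeta(\sigma-x))\cosh(\zeta x)\,dx
\le C\Delta\zeta\sigma\cosh\zeta\sigma\le C\Delta(1+\zeta\sigma)\phi'=o(\phi').$$
It follows that $U=\phi'(\bar G+o(1))$, $B=\phi(\bar G+o(1))$ and $e^{-a_j}=1-\phi Y_j+o(1)$.

These estimates make the inequalities in (E.3) strict for $\sigma>0$, so the interval reaches $\sigma_1$. To finish, note that $\phi'(\sigma_1)=\zeta\phi(\sigma_1)+O(1)$. ∎

Next we show that the leading lag keeps its lead.

**Lemma E.3.** *We have $\gamma=O(1/N)$ for all $t\in[t_0,T^*]$.*

**Proof.** We will take $\theta$ small. Here $c$ and $C$ do not depend on $\theta$, although the $o(\cdot)$ and $O(\cdot)$ terms may. Define
$$r=\frac{\|V^\circ\|}{\sqrt{1+t}},\qquad \mathcal T(t)=\int_{t_0\sigma_1}^t\frac{\rho^2r}Z\,dt.$$
For $\sigma\le1$, we have $\mathcal T'\asymp\nu\|U\|$. Let $\mathcal I$ be the maximal interval starting at $\sigma_1$ on which $a_k\le\theta N$ and the following conditions hold:

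- **(a)** $\mathcal T\le\sqrt\theta$, $\|b\|\le1$, and $|a_j|\le\bar a+1$ for $j\ne0,k$.
- **(b)** $\langle U,Q_k\rangle\ge\zeta/4$ while $\sigma\le1$.
- **(c)** $e^{a_k}\ge N^2/2$ while $\sigma\ge1$.

We claim that on $\mathcal I$,
$$f_y+\epsilon\ge c\sqrt{1+t}\ \text{ on the training set},\qquad \|\bar v\|\le CN\|V^\circ\|,\tag{E.4}$$
$$\hat{\mathbb E}\frac{V^\circ[k]}{f_y+\epsilon}\ge cr,\qquad \frac1N\sum_{j\ge1}\Big|\hat{\mathbb E}\frac{V^\circ[j]}{f_y+\epsilon}\Big|=o(r).\tag{E.5}$$
We first derive the consequences of these bounds on any initial part of $\mathcal I$, and then verify them.

*Consequences.* By (a), $cN\le Z\le e^{a_k}+CN$, and $\mathcal S_j\le C/Z$ for $j\ne k$. By (B.1) and (E.4), $|V[j]-f_y|\le C\|V^\circ\|$ for $j\ge1$. For the leading lag,
$$|V[k]-f_y|\le\sum_{j\ne k}\mathcal S_j|V[k]-V[j]|\le C(N/Z)\|V^\circ\|.$$
Since $\rho\ge N^2/2$, Lemma B.1 gives
$$|\dot a_j|\le C\dot{\mathcal T}\ \ (j\ne0,k),\qquad \|\dot b\|\le C\dot{\mathcal T}/N.$$
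Thus (E.4) alone implies $|a_j|\le\bar a+C\sqrt\theta$ and $\|b\|=O(1/N)$.

In the formula for $\dot a_k$, write $V[k]-f_y=\sum_{j\ne k}\mathcal S_j(V[k]-V[j])$ and discard the nonnegative term $j=0$. Since $\mathcal S_j=(1+o(1))e^{a_j}/Z$, (E.5) gives
$$\dot a_k\ge c\rho^2\frac{Ne^{a_k}}{Z^2}r=c\,\nu e^{a_k}\dot{\mathcal T}.\tag{E.6}$$
Hence $a_k$ increases, and $\dot{\mathcal T}\le C(e^{-a_k}+1/N)\dot a_k$. Integrating gives $\mathcal T\le C\theta$. For small $\theta$, all the inequalities in (a) are strict.

*Verification for $\sigma\le1$.* Condition (b) and $\rho\bar v_y\le N$ give (E.4). Lemma E.1 therefore applies, with $\|B\|\le C$. Taking $j=N-1$ in (E.2) shows that $1-g\asymp1$. Consequently, for $j\ne0,k$,
$$|e^{a_j}-(1-g)^{-1}|\le C\|\hat Q_j\|+O(1/N).$$
By (E.1) and $\sum_j\hat Q_j=\zeta G$, we obtain $\|\sum_{j\ne0,k}e^{a_j}\hat Q_j\|\le C\zeta^2$. Condition (b) gives $\int_{\sigma_1}^\sigma\nu\zeta^2\le C\zeta\mathcal T$. Integrating (E.2), we find
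$$U=U(\sigma_1)+q\hat Q_k+R,\qquad q=\int_{\sigma_1}^\sigma\nu e^{a_k}\ge0,\qquad \|R\|\le C\sqrt\theta\,\zeta+O(1).$$
For small $\theta$, it follows that
$$\langle U,Q_k\rangle\ge\zeta/3+q\|Q_k\|^2/2\ge c\|U\|.$$
This makes (b) strict. It also proves (E.5), because in this time range, uniformly in $j$,
$$\hat{\mathbb E}\frac{V^\circ[j]}{f_y+\epsilon}=\frac{\langle V^\circ,Q_j\rangle}{\epsilon K}+o(r).$$

Now (E.6) gives $a_k'\ge c\zeta\nu^2e^{a_k}$, and hence
$$\zeta\le C\big(e^{-a_k}+e^{a_k}/N^2\big)a_k'.$$
By integration, $e^{a_k}$ reaches $N^2$ at a time $\sigma_2\le\sigma_1+C/\zeta=o(1)$. In particular, (c) is strict at $\sigma=1$ if $\mathcal I$ extends that far.

*Verification for $\sigma\ge1$.* On $\mathcal I$, we have $\gamma=O(1/N)$ after $\sigma_2$. Apply Lemma C.3 with $t_1=t_0\sigma_2=o(t_0)$. For $t\ge t_0$, it gives
$$w=w^*+o\big(t/\sqrt{1+t}\big),\qquad w^*=\sqrt{\epsilon^2+2tF_k}\quad\text{(entrywise)}.$$
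On $[0,1]$, both $x\mapsto\sqrt{\epsilon^2+2tx}$ and $x\mapsto x/\sqrt{\epsilon^2+2tx}$ are increasing. Their derivatives are at least $ct/\sqrt{1+t}$ and $c/\sqrt{1+t}$, respectively.

The rows of $F_k$ are not constant, since $Q_k\ne0$. Therefore $\|V\|\asymp\|V^\circ\|\asymp t/\sqrt{1+t}$ and $r\asymp t/(1+t)$. Together with (C.1), this proves (E.4).

Let $E=F_k/w^*$ entrywise. Up to $o(r)$, the first expression in (E.5) is
$$\langle E,w^*P\rangle=\frac1{2K}\sum_{y,x,x'}(E_{yx}-E_{yx'})(w^*_{yx}-w^*_{yx'})\ge\frac{ct}{1+t}.$$
For $j>k$, the conditional law of $u_j$ given $(y,u_k)$ is within $O(\kappa^{j-k})$ of uniform. Since $V^\circ$ is centered, (C.1) and Lemma F.1(i) bound the $j$th summand in (E.5) by $(C\kappa^{j-k}+o(1))r$. Each of the first $k$ summands is at most $Cr$. This proves (E.5). By (E.6), condition (c) remains strict.

*Conclusion.* The interval $\mathcal I$ can end only when $a_k=\theta N$. From $\sigma_2$ until then, $\gamma=O(1/N)$. Afterwards, Lemma C.2 applies. ∎

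**Proof of Theorem 4.1.** Lemmas E.3 and C.3 show that the flow settles on lag $k$. The compactness argument in the proof of Theorem 3.2, now also using Lemma F.1(iii), gives the limit law. The accuracy bound follows from Lemmas D.3 and D.5 with $\beta=0$. ∎

## F Auxiliary Lemmas

**Lemma F.1.** *Suppose that $n/\log N\to\infty$ and $n/N\to\alpha\in[0,\infty]$.*

*(i) With probability tending to one, the empirical law of $(y,u_j,u_l)$ is within $C\sqrt{(\log N)/n}$ of its true law, simultaneously for all $j,l$.*

*(ii) The matrix $G$ converges in distribution to $G_\alpha$.*

*(iii) If $\alpha=0$, then with probability tending to one, the operator $H(A)=\sum_j\langle A,\hat Q_j\rangle\hat Q_j$ on centered matrices satisfies $\|H-\zeta^2\,\mathrm{Id}\|\le C\Delta\zeta^2$, where $\Delta=\sqrt{(\log N)/n}+1/\zeta$.*

**Proof.** Part (i) follows from Hoeffding's inequality and a union bound.

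For (ii), $\sum_j\hat Q_j$ is the average of $n$ independent copies of $Ke_yS^\top$, where $S=\sum_jPu_j$. Its mean tends to $\Gamma$. The reversed walk is Markov, with $\mathbb E[u_{j+1}\mid u_j]=\Pi u_j$. Thus, for $1\le j\le l$ and every label $i$,
$$\mathbb E\big[\mathbf 1_{y=i}\,Pu_j(Pu_l)^\top\big]=P\,\mathbb E[\mathbf 1_{y=i}\,u_ju_j^\top]\,Q_{l-j}=K^{-2}Q_{l-j}+O(\kappa^l).$$
Summing shows that each row of $Ke_yS^\top$ has second moment matrix $N\Sigma+O(1)$. Products of entries in different rows vanish.

The vectors $u_{j+1}-\Pi u_j$ are bounded martingale differences, and their sum is $(I-\Pi)S+O(1)$. Since $I-\Pi$ is invertible on $\mathbf 1^\perp$, Azuma's inequality gives $\mathbb E\|S\|^4=O(N^2)$. By Lyapunov's central limit theorem,
$$\sqrt{n/N}\,\sum_{j=1}^{N-1}(\hat Q_j-Q_j)\ \Rightarrow\ \Xi\Sigma^{1/2}.$$
This proves (ii).

For (iii), fix a centered $A$. Let $\varphi_j=KA[j]-\langle A,Q_j\rangle$, and let $\varphi^{(i)}\in\mathbb R^{N-1}$ be this vector on training sequence $i$. Its entries are bounded and have mean zero. Geometric mixing gives
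$$\mathbb E\varphi_j^2=\|A\|^2+O(\kappa^j),\qquad |\mathbb E\varphi_j\varphi_l|\le C\kappa^{|j-l|}.$$
The second bound follows by conditioning on $(y,u_{\min(j,l)})$. Now
$$\sum_j\langle A,\hat Q_j-Q_j\rangle^2=\frac1{n^2}\sum_i\|\varphi^{(i)}\|^2+\frac1{n^2}\sum_{i\ne i'}\langle\varphi^{(i)},\varphi^{(i')}\rangle.$$
The first term has mean $(N\|A\|^2+O(1))/n$ and variance $O(N^2/n^3)$. The second has mean zero and variance at most $2n^{-2}\sum_{j,l}(\mathbb E\varphi_j\varphi_l)^2=O(N/n^2)$. By Chebyshev's inequality, the sum is $\zeta^2(\|A\|^2+O(\Delta))$ with probability tending to one.

Since $\sum_j\|Q_j\|^2=O(1)$, replacing $\hat Q_j-Q_j$ by $\hat Q_j$ changes the sum by $O(\zeta)$, by Cauchy–Schwarz. Apply this to the elements of a fixed basis and their pairwise sums, and polarize. ∎

**Lemma F.2.** *If $\alpha<\infty$, then $G_\alpha$ almost surely favors some lag. If $p=1/2$, then $G_\infty=\Gamma$ favors lag 1.*

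**Proof.** On $\mathbf 1^\perp$, the eigenvalues of $\Sigma$ are $(1-|\lambda_l|^2)/|1-\lambda_l|^2>0$. For finite $\alpha$, the matrix $G_\alpha$ therefore has a density on the centered matrices. The matrices $Q_j$ are distinct, so the scores $Y_j$ are almost surely distinct. Since $Y_j\to0$, it remains to show that some score is positive.

Because $K$ is odd, $|\lambda_l|$ is largest exactly at $l=(K\pm1)/2$. These two eigenvalues are $\kappa e^{\pm\mathrm i\vartheta}$ with $\cos\vartheta<0$. Hence
$$\kappa^{-j}Y_j=d_j+o(1),\qquad d_j=\mathrm{Re}(\omega e^{\mathrm ij\vartheta}),$$
where $d_0=\mathrm{Re}\,\omega$ is a nonzero linear functional of $G_\alpha$. Thus $d_0\ne0$ almost surely.

Since $d_{-1}+d_1=2d_0\cos\vartheta$, one of $d_{-1},d_0,d_1$ is positive. The sequence $e^{\mathrm ij\vartheta}$ returns arbitrarily close to 1 at arbitrarily large $j$. Therefore $\limsup_jd_j>0$, and some $Y_j$ is positive.

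For $p=1/2$, we have $\langle\Gamma,Q_1\rangle=\sum_l\lambda_l^2/(1-\lambda_l)>0$. For $k\ge2$, we have $\langle\Gamma,Q_1-Q_k\rangle=Km_k>0$. ∎
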